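# Simplex Paths without Parallel Edges Can Be Exponentially Long on Lattice Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tamura, Takehara, Fukuda, Fujishige and Kojima showed that, under nondegeneracy, their dual interior primal simplex method never uses two parallel edges. We show that this property alone can have an exponential price. For every $k\ge3$ and $n\ge162$ there is a linear program over a lattice polytope in $[0,k]^n$ in which four improving edges lead from a certain vertex to the optimum, while every path between these vertices without parallel edges, monotone or not, has $k^{\Omega(n)}$ edges. The numbers 3 and 4 and the order of the exponent are optimal. For $k=2$, at most $3n$ edges suffice even under their stronger cone property, although all parametric paths from a vertex can be exponentially long. Our lower bounds are in terms of $n$ and $k$, not the number of facets.

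## 1. Introduction.

Consider the linear program

$$P\qquad\text{maximize}\quad c^Tx\qquad\text{subject to}\quad x\in X,$$

where $X$ is an *$(n,k)$-polytope*, that is, a translate of the convex hull of a subset of $\{0,1,\ldots,k\}^n$. A *path* is a sequence $x^0,\ldots,x^M$ of successively adjacent vertices. Its edge vectors are $g^p=x^p-x^{p-1}$. It is *monotone* if $c^Tg^p>0$ for all $p$, and it is a *simplex path* if, in addition, $x^M$ is optimal. We compare three conditions on a path.

**Condition 1** (parametric). There are a vector $d$ and numbers $r_0>\cdots>r_M>0$ such that $x^0$ is the unique maximizer of $c+r_0d$, and the $p$th edge is the set of maximizers of $c+r_pd$.

**Condition 2** (cone property). For every $p$, the cones spanned by $g^1,\ldots,g^p$ and by $g^{p+1},\ldots,g^M$ meet only at the origin.

**Condition 3** (no parallel edges). No two of $g^1,\ldots,g^M$ are parallel.

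For simplex paths each condition implies the next. Tamura, Takehara, Fukuda, Fujishige and Kojima [9] showed that, under nondegeneracy, their dual interior primal simplex (DIPS) method follows a parametric path. They deduced Conditions 2 and 3 in their Corollary 5 and the Remark after it, attributing the statement about parallel edges to Tomizawa.

Can a bound on the length be added to these conclusions, perhaps by choosing a better $d$ or a different pivot rule? Lattice polytopes are a natural test, since their diameter is at most $kn$ [7]. For $k=1$ there is always a parametric simplex path with at most $n$ edges [4]. We answer the question for all other $k$.

(a) For $k\ge3$ and $n\ge162$, Condition 3 can force $k^{\Omega(n)}$ edges, even if monotonicity is waived and a simplex path with four edges is available.

(b) For $k=2$, a simplex path with at most $3n$ edges satisfying Conditions 2 and 3 starts at every vertex.

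(c) For $k=2$, Condition 1 can force a simplex path to have $2^{\Omega(n)}$ edges, whatever $d$ is chosen.

The example for (a) can be pictured as two long ladders joined through a hub. The start lies on the outer rail of one ladder and the optimum on the outer rail of the other. The short route takes a rung, goes to the hub, goes to the second ladder and takes another rung. All rungs are parallel, so a path satisfying Condition 3 must walk the length of a rail instead. To exclude routes through the rest of the polytope we add a zonotope. Any excursion must then leave and return along parallel edges.

The closest earlier work is by Black [3], who constructed $(6\ell,3)$-polytopes on which all simplex paths from some vertex have at least $2^\ell-1$ edges. The obstacle there is monotonicity. In (a) a short simplex path exists, and the obstacle is Condition 3 itself. We borrow from [3] the idea of adding a summand with a thin normal cone to the digit encoding of a parabola; the encoding appears in Kortenkamp et al. [8]. The new ingredients are the ladders and a summand that is a zonotope of small width.

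Result (b) adds Condition 2 to Black's bound of $3n$ for half-integral polytopes [1]. Result (c) uses a thin normal cone at the starting vertex, as does his exponential lower bound for all parametric paths [2]. The polytopes in [2] have few facets, but their coordinates are not controlled.

We do not claim that our polytopes are simple or have few facets. Section 2 constructs the zonotope, Section 3 proves (a), and Section 4 proves (b) and (c). Section 5 shows that Conditions 2 and 3 cannot force a length exponential in the number of facets.

## 2. A Zonotope with a Thin Normal Cone.

Fix $k\ge3$ and $\ell\ge4$, and put $b=k-1$ and $n=35\ell+22$. Take integers $0\le x<b^\ell$ and $0\le y<b^{2\ell}$, and $u\in\{0,1\}^4$. Let $q(x,y,u)\in\mathbb Z^n$ list the $\ell$ digits of $x$ in base $b$, the $2\ell$ digits of $y$, the entries of $u$, and then zeros. Write $|u|$ for the sum of the entries of $u$, and $f$ for the unit vector in the position of the first entry of $u$.

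**Lemma 1** *There is a finite set $\mathcal A\subseteq\mathbb Z^n\setminus\{0\}$ such that, with $W=\{w\mid w^Ta<0\text{ for all }a\in\mathcal A\}$, the following hold.*

(i) *Every entry of every $a\in\mathcal A$ has absolute value at most $k-2$. The sum $\sum_{a\in\mathcal A}|a_j|$ is at most $2$ for $j\le3\ell+4$, and at most $k$ for all $j$.*

(ii) *For every $w\in W$ there are $\alpha,\beta\in\mathbb R$ and $\gamma>0$ such that $w^Tf=\gamma\beta$ and, for all $x,y,u$,*

$$\left|\,w^Tq(x,y,u)/\gamma-(2\alpha x-y+\beta|u|)\,\right|<1/4. \tag{2.1}$$

(iii) *For all $\alpha,\beta\in\mathbb R$ there is $w(\alpha,\beta)\in W$ such that $w(\alpha,\beta)^Tq(x,y,u)=2\alpha x-y+\beta|u|$ for all $x,y,u$.*

**Proof.** We describe $W$ by strict homogeneous inequalities. Let $\xi_j$ and $\eta_j$ be the coordinates of $w$ that multiply the digits of $x$ and $y$ of place value $b^j$. Let $\zeta_0,\ldots,\zeta_3$ be those that multiply $u$. Take further coordinates $\varepsilon_1,\ldots,\varepsilon_L$, where $L=2\ell+4$. On these $5\ell+8$ *primary* variables impose, for all applicable $j$,

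$$
\begin{gathered}
|\xi_{j+1}-b\xi_j|<\varepsilon_L,\qquad |\eta_{j+1}-b\eta_j|<\varepsilon_L,\qquad |\zeta_{j+1}-\zeta_0|<\varepsilon_L,\\
b\varepsilon_1<-\eta_0,\qquad b\varepsilon_{j+1}<\varepsilon_j .
\end{gathered}\tag{2.2}
$$

Write (2.2) as inequalities of the form "a sum of terms is negative", splitting each product $bv$ into the two terms $(k-2)v$ and $v$. The number of terms is

$$8(3\ell-2)+18+3L=30\ell+14.$$

Now give each term its own copy of its variable. If $v$ occurs in $p$ terms with positive coefficient and $p'$ terms with negative coefficient, introduce new variables subject to

$$v^-_{p'}<\cdots<v^-_1<v<v^+_1<\cdots<v^+_p .$$

Use $v_j^+$ in the $j$th positive term and $v_j^-$ in the $j$th negative term. This increases every term, so the new system implies (2.2). Conversely, a solution of (2.2) extends to the new system by taking all copies close to their originals.

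There are now $35\ell+22=n$ variables. Let $\mathcal A$ consist of the coefficient vectors of the new system. A primary variable occurs in at most two inequalities, with coefficient $\pm1$. A copy occurs in at most two such inequalities and in one term. This proves (i).

For (ii), put $\gamma=-\eta_0$, $\alpha=\xi_0/(2\gamma)$ and $\beta=\zeta_0/\gamma$. From (2.2) we get $\gamma>b^L\varepsilon_L>0$ and

$$|\xi_j-b^j\xi_0|\le\varepsilon_L\frac{b^j-1}{b-1},$$

and likewise for $\eta_j$. Digits are at most $b-1$, so the left side of (2.1) is at most

$$(b^\ell+b^{2\ell}+3)\,\varepsilon_L/\gamma<3b^{-4}<1/4 .$$

For (iii), take $\xi_j=2\alpha b^j$, $\eta_j=-b^j$, $\zeta_j=\beta$ and $\varepsilon_j=(b+1)^{-j}$. □

We shall absorb the error in (2.1) by the following implication, valid for $i'\le i-2$:

$$(i-\alpha)^2<(i-1-\alpha)^2+\tfrac12\quad\Longrightarrow\quad(i'-\alpha)^2>(i-\alpha)^2+1. \tag{2.3}$$

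Indeed, the hypothesis says that $\alpha>i-3/4$, and then $(i-i')(2\alpha-i-i')>1$.

Let $Z=\sum_{a\in\mathcal A}[0,a]$, and let $X=Q+Z$ for a polytope $Q\subseteq\mathbb R^n$. We say that a vector *exposes* the face formed by its maximizers. Call a face of $X$ *inner* if some $w\in W$ exposes it. Such a $w$ exposes the vertex $0$ of $Z$, so it exposes the same face in $X$ as in $Q$.

**Lemma 2** *All edges of a path in $X$ are inner in each of the following cases:*

(i) *the path joins two inner vertices and satisfies Condition 3;*

(ii) *the path starts at an inner vertex and is monotone for some $c\in W$.*

**Proof.** If $w^Ta=0$ for some $a\in\mathcal A$, the face exposed by $w$ contains a translate of $[0,a]$. The vectors exposing a vertex $v$ therefore form a convex set on which $w^Ta$ never vanishes. Let $\sigma_a(v)$ be its sign. The vertex $v$ is inner exactly when all these signs are negative.

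Let $w$ expose an edge $[v,v']$. It is a limit of vectors exposing $v$, and also of vectors exposing $v'$. So if $w^Ta\ne0$, both $\sigma_a(v)$ and $\sigma_a(v')$ equal the sign of $w^Ta$. If $w^Ta=0$, then $v'-v=\lambda a$ for some $\lambda\ne0$, and hence $\sigma_a(v')=\operatorname{sign}\lambda=-\sigma_a(v)$. In particular, an edge between inner vertices is inner.

It remains to show that no sign changes along the path. In case (i), a sign $\sigma_a$ that changes must change back, which gives two edge vectors parallel to $a$. In case (ii), the first change would use a positive multiple of $a$, whereas $c^Ta<0$. □

## 3. Long Paths without Parallel Edges.

**Theorem 3** *Let $k\ge3$, $\ell\ge4$ and $n=35\ell+22$. There are an $(n,k)$-polytope $X$, a vector $c$ with a unique maximizer $t$, and a vertex $s$ such that*

(i) *there is a simplex path from $s$ to $t$ with four edges;*

(ii) *every path from $s$ to $t$ that satisfies Condition 3, monotone or not, has at least $(k-1)^\ell/8$ edges.*

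**Proof.** Put $N=\lfloor(b^\ell-1)/8\rfloor\ge1$. The hub is $v(0,0)=q(4N,0,0110)$. The ladders consist of the following points, for $3N\le i\le4N$:

$$
\begin{aligned}
v(-i,-2)&=q(4N-i,\,i^2,\,0000), &\qquad v(i,1)&=q(4N+i,\,i^2,\,0111),\\
v(-i,-1)&=q(4N-i,\,i^2,\,1000), & v(i,2)&=q(4N+i,\,i^2,\,1111).
\end{aligned}
$$

Their rungs satisfy

$$v(-i,-1)-v(-i,-2)=v(i,2)-v(i,1)=f. \tag{3.1}$$

Let $Q$ be the convex hull of all these points, and put $X=Q+Z$. The width of $Q$ is at most $k-2$ in each of the first $3\ell+4$ coordinates and is zero in the others. By Lemma 1(i), $X$ is an $(n,k)$-polytope.

For $w\in W$, Lemma 1(ii) shows that the numbers $w^Tv(i,z)/\gamma$ equal

$$\varphi(i,z)=\beta z-(i-\alpha)^2 \tag{3.2}$$

up to a common additive constant and errors smaller than $1/4$. For $w=w(\alpha,\beta)$ this holds with $\gamma=1$ and no errors.

To prove (i), consider the sequence

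$$s=v(-4N,-2),\quad v(-4N,-1),\quad v(0,0),\quad v(4N,1),\quad t=v(4N,2).$$

For $(\alpha,\beta)=(-4N,0)$, exactly the first two points maximize $\varphi$. For $(\alpha,\beta)=(-4N,16N^2)$, the second and third points have value $-16N^2$. The other points with negative first index have smaller values, and those with positive first index have values at most $32N^2-49N^2=-17N^2$. Hence the first two segments are edges of $X$. Changing the signs of $i,z,\alpha,\beta$ gives the same conclusion for the last two.

Take $c=w(4N,1)$. Its unique maximizer is $t$, and the values of $\varphi$ along the sequence are

$$-64N^2-2<-64N^2-1<-16N^2<1<2 .$$

This proves (i). The vertex $t$ is inner, and so is $s$, which is exposed by $w(-4N,-1)$.

For (ii) we first examine the inner edges at an outer rail.

*Claim. If $i>3N$ and $[v(i,2),v(i',z')]$ is an inner edge, then $i'\ge i-1$. Moreover, either $z'=2$ or the edge is parallel to $f$.*

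Let $w\in W$ expose the edge. Since $v(i,2)$ is optimal, (3.1) gives $\beta\ge0$. Comparing $v(i,2)$ with $v(i-1,2)$ in (3.2), we get

$$(i-\alpha)^2<(i-1-\alpha)^2+\tfrac12 .$$

Since $v(i',z')$ is also optimal and $\beta z'\le2\beta$, we get

$$(i'-\alpha)^2<(i-\alpha)^2+\tfrac12 .$$

By (2.3), $i'\ge i-1\ge3N$, and so $z'\in\{1,2\}$. If $z'=1$, the optimality of $v(i',1)$ and (3.1) give $\beta\le0$. Then $w^Tf=0$, so $v(i,2)-f$ is optimal too and lies in the edge. This proves the Claim. The argument used only (3.1) and (3.2), so the mirror statement holds at $v(-i,-2)$.

Now take a path from $s$ to $t$ satisfying Condition 3. By Lemma 2(i), its edges are inner. Follow it backward from $t$ until it first leaves $\{v(i,2)\mid i>3N\}$. Likewise, follow it forward from $s$ until it first leaves $\{v(-i,-2)\mid i>3N\}$. By the Claim the two leaving edges belong to different ladders, so they are distinct. Hence they are not both parallel to $f$.

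Suppose that the one found from $t$ is not parallel to $f$; the other case is symmetric. It must end at $v(3N,2)$. Up to that point the first index has fallen from $4N$ to $3N$, by at most one per edge. At least one more edge is needed to reach $s$. The path therefore has at least $N+1\ge b^\ell/8$ edges. □

Other dimensions $n\ge162$ are obtained by appending zero coordinates. The same polytope gives a version of the monotone lower bound of [3] that grows with $k$.

**Corollary 4** *For $X$ and $c$ constructed above, every simplex path from the vertex $v(3N+1,2)$ has at least $(k-1)^\ell/8-2$ edges.*

**Proof.** This vertex is exposed by $w(3N+1,1)$, so all edges of the path are inner by Lemma 2(ii). Moving from $v(i,2)$ in direction $-f$, or to $v(i-1,2)$, lowers the objective. Thus the path stays on the rail. The Claim, applied at the later end of each edge, shows that the index rises by at most one per edge. So $N-1$ edges are needed. □

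**Remark.** Theorem 3 cannot be improved in the following respects.

1. The exponent has the right order. A parametric simplex path always exists, and it has fewer than $(k+1)^n$ edges.

2. Four edges cannot be replaced by three, because a monotone path with at most three edges satisfies Condition 3. Consecutive edges of such a path are not parallel. If $g^3=\lambda g^1$, then $\lambda>0$ and $\lambda x^0+x^3=\lambda x^1+x^2$. This would put $x^0$ in the face $[x^1,x^2]$.

3. If each direction may be used twice, $2kn$ edges join any two vertices. From each of them, maximize $x_1$, then $x_2$ on the optimal face, and so on, using parametric paths. Each phase has at most $k$ edges, no two of them parallel. Edge vectors of different phases have their first nonzero entries in different positions. Both routes end at the lexicographically largest vertex.

4. The hypothesis $k\ge3$ is necessary, by Theorem 5 below.

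## 4. The Case $k=2$.

We recall the parametric method of Gass and Saaty [5]. Given a polytope $X$ and a vector $c$, call $d$ *generic* if $d^Te\ne0$ for every edge vector $e$, and the *critical values*

$$r(e)=-c^Te/d^Te$$

differ for any two nonparallel edge vectors on which $c$ is positive. Generic vectors are dense.

For generic $d$ and $r>0$, the maximizers of $c+rd$ over any face $F$ form a vertex or an edge. As $r$ falls from $\infty$ to $0$, they trace a monotone path from the $d$-optimal vertex of $F$ to a $c$-optimal one. Its edge vectors have $d^Te<0$ and strictly decreasing positive critical values. For each of them,

$$(c+rd)^Te\ \text{ has the sign of }\ r(e)-r. \tag{4.1}$$

Call a path *separated* if, for each of its vertices, some linear function is positive on all earlier edge vectors and negative on all later ones. A separated monotone path satisfies Conditions 2 and 3.

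As in [1], the next proof uses sign vectors as auxiliary objectives. We nest the resulting paths so that separation is preserved.

**Theorem 5** *Let $X$ be an $(n,2)$-polytope and let $c$ be arbitrary. From every vertex there is a simplex path with at most $3n$ edges that satisfies Conditions 2 and 3.*

**Proof.** Translate $X$ so that its vertices lie in $\{-1,0,1\}^n$. Write $|g|$ for the number of nonzero entries of $g$.

We first describe an extension step. Let $F$ be a face, let $g\in\{-1,0,1\}^n$, and let $F'$ be the face of $F$ exposed by $g$. Suppose that a separated monotone path $\pi$ in $F'$ ends at a vertex $v^*$ that is $c$-optimal in $F'$.

Choose $h$ exposing $v^*$, and put $d=g+\delta c+\delta^2h$ with $\delta>0$ small. Then $d$ exposes $v^*$ in $F$, and every edge vector $e$ of $F$ satisfies

$$c^Te>0,\quad g^Te\ge0\quad\Longrightarrow\quad d^Te>0. \tag{4.2}$$

Both properties survive a small perturbation, so we may take $d$ generic. Append to $\pi$ the parametric path for $d$ in $F$. By (4.2), each appended edge lowers the integer $g^Tx$, which lies between $-|g|$ and $|g|$. Hence at most $2|g|$ edges are appended.

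The extended path is separated, and it remains so if it is preceded by an improving edge of $F$ with edge vector $g$. To see this, consider three kinds of vertex.

- At a vertex of $\pi$, add a large multiple of $g$ to its separating vector. This works because $g$ is positive on the preceding edge, zero on the edges of $\pi$, and negative on the appended edges.
- At a later vertex, use $c+rd$ with a suitable $r>0$, by (4.1) and (4.2).
- At the initial vertex of the preceding edge, use $-c$.

For a vertex $v$, let $F(v)$ be the face of $X$ on which $x_j=v_j$ whenever $v_j\ne0$. We show, by induction on $n-|v|$, that a separated monotone path in $F(v)$ with at most $3(n-|v|)$ edges leads from $v$ to a $c$-optimal vertex of $F(v)$.

If $v$ is optimal in $F(v)$, take the empty path. Otherwise take an improving edge of $F(v)$ from $v$ to $v'=v+g$. The supports of $v$ and $g$ are disjoint. Thus $g\in\{-1,0,1\}^n$, $|v'|=|v|+|g|$, and $g$ exposes $F(v')$ in $F(v)$. Apply the extension step to the path from $v'$ given by induction. Including the first edge, the length is at most

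$$1+3(n-|v|-|g|)+2|g|\le3(n-|v|).$$

Finally, for the starting vertex $s$, apply the extension step once more with $F=X$, $g=s$ and $F'=F(s)$. The total length is at most $3(n-|s|)+2|s|\le3n$. □

Condition 2 cannot be replaced by Condition 1 in this theorem.

**Theorem 6** *Let $\ell\ge4$ and $n=35\ell+22$. There are an $(n,2)$-polytope, a vector $c$ and a vertex from which every simplex path satisfying Condition 1 has at least $2^\ell-1$ edges.*

**Proof.** Apply Lemma 1 with $k=3$, so that $\mathcal A\subseteq\{-1,0,1\}^n$. Put $v(i)=q(i,i^2,0000)$ for $0\le i<2^\ell$, and let $X$ be the convex hull of these points and $\mathcal A$. It is an $(n,2)$-polytope, and $v(0)=0$.

For $w\in W$, each point of $\mathcal A$ has negative value, so every optimal vertex is one of the $v(i)$. By (2.1) and (2.3), the indices of two optimal vertices differ by at most one.

The vector $w(0,0)$ exposes $v(0)$, and $c=w(2^\ell-1,0)$ exposes $v(2^\ell-1)$. Consider a simplex path from $v(0)$ satisfying Condition 1. Since $c+r_0d$ exposes the origin, it is negative on $\mathcal A$ and so belongs to $W$. As $W$ is convex and contains $c$, it contains every $c+r_pd$. Each edge therefore changes the index by at most one. □

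## 5. A Bound in terms of Facets.

Condition 1 can force $2^{\Omega(m)}$ edges on a polytope with $m$ facets [2]. We finish by showing that Conditions 2 and 3 cannot. Kalai [6] obtained a bound of the same order for monotone paths with no further condition. Our recursion through shared facets is in the spirit of his.

**Theorem 7** *Let $X$ be any polytope with $m$ facets and let $c$ be arbitrary. From every vertex $s$ there is a simplex path with $m^{O(\sqrt m)}$ edges that satisfies Conditions 2 and 3.*

**Proof.** Fix a generic $d$ exposing $s$. For a face $F$ and a noncritical $r>0$, let $x(F,r)$ be the maximizer of $c+rd$ over $F$. For noncritical $r\ge r'>0$, we construct a monotone path from $x(F,r)$ to $x(F,r')$ whose critical values decrease strictly and lie between $r$ and $r'$. By (4.1), such a path is separated. Taking $F=X$, $r$ large and $r'$ small then gives the required simplex path.

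If the two ends coincide, use the empty path. Otherwise let $v_0,\ldots,v_M$ be the parametric path between them in $F$, with $v_i=x(F,r_i)$ and $r=r_0>\cdots>r_M=r'$. Put

$$\delta=\dim F,\qquad p=\lceil2m/\delta\rceil,\qquad j=\lceil\delta/p\rceil .$$

For each $i$, choose a set $B_i$ of $\delta$ facets of $X$ through $v_i$ whose normals are linearly independent on the direction space of $F$.

Divide the path into consecutive blocks. A block that begins at $v_i$ ends at the last $v_{i'}$ with $|B_i\cap B_{i'}|\ge j$. The sets $B_i$ at the beginnings of different blocks share at most $j-1<\delta/p$ elements. Any $p$ of them would cover at least

$$p\delta-\binom p2(j-1)>p\delta/2\ge m$$

facets, which is impossible. So there are at most $p-1\le2m$ blocks.

The two ends of a block lie in a face $G$ of $F$ with $\dim G\le\delta-j$. They equal $x(G,r_i)$ and $x(G,r_{i'})$. Replace the block by the path constructed recursively in $G$, and keep the edges between blocks. The critical values still decrease strictly.

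Since $j\ge\delta^2/(3m)$, each level of the recursion raises $1/\delta$ by at least $1/(3m)$ as long as the dimension stays positive. After $\lceil\sqrt{3m}\,\rceil$ levels the dimension is below $\sqrt{3m}$, and each further level lowers it by at least one. The path therefore has at most $(2m)^{2\sqrt{3m}+1}$ vertices. □

We do not know whether Condition 3 alone can force a length superpolynomial in the number of facets.
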